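# A proof of the superlinear convergence bound for GMRES by counting dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Vorst and Vuik proved that from step $k$ on, GMRES converges, up to an explicit factor, at least as fast as a comparison process from which an eigenvalue has been removed. The factor depends on how well this eigenvalue is approximated by Ritz values. Their proof rests on a factorization of the iteration polynomial of the Full Orthogonalization Method. We give a proof that needs only the triangular form of the Hessenberg matrix and a comparison of dimensions. The constant and the assumptions are those of the original theorem: the arithmetic is exact, the matrix and its $k$-th Hessenberg matrix are nonsingular, and enough Ritz values are selected, none equal to a remaining eigenvalue. The same argument covers Jordan blocks, repeated Ritz values and the removal of several eigenvalues at once.

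## Introduction

The subject of this paper is the theorem of Van der Vorst and Vuik ([11]: Theorem 1) that relates the acceleration of GMRES to the convergence of Ritz values. We want to prove it directly from the definitions, with as few tools as possible.

The proof in [11] is modelled on the analysis of conjugate gradients in [10]. It takes from ([6]: Theorem 5.1) that the iteration polynomial of the Full Orthogonalization Method (FOM) is a multiple of the characteristic polynomial of the Hessenberg matrix. Some roots of this polynomial are then exchanged for an eigenvalue, and the result is evaluated on the Jordan blocks. Cao [2] and Dolean, Marchand, Modave and Raynaud ([3]: Lemma 2.5) exchange roots of the GMRES polynomial instead, which gives bounds in terms of harmonic Ritz values. Simoncini and Szyld [8] obtain bounds of another kind, in terms of invariant subspaces and spectral projectors.

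We work with Ritz vectors instead of roots. The idea is easiest to see for a simple eigenvalue $\lambda$ and a Ritz value $\theta$. The residual of a Ritz pair is parallel to the FOM residual $r$, so the Ritz vector $u$ can be scaled to make $r=(I-A/\theta)u$. The vector

$$(I-A/\lambda)u=r+(1/\theta-1/\lambda)Au$$

has no component belonging to $\lambda$, as the left-hand side shows. It is also one of the residuals over which GMRES minimizes, as the right-hand side shows. The theorem follows from these two facts. In the general case $u$ is replaced by a chain of vectors, whose existence follows by counting dimensions.

The ingredients are known from work on restarting. Morgan [4], [5] used the parallel residuals to show that Ritz vectors, together with the next Arnoldi vector, span a Krylov subspace, and our Lemma 1 is a close relative of that result. The triangular form of the Arnoldi relation is Stewart's Krylov–Schur decomposition [9]. The comparison process, and the vector that is finally inserted in the minimum property of GMRES, are those of [11]. Our contribution is the direct argument that this vector is an admissible residual.

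Section 1 fixes the notation and constructs the chain. Section 2 contains the main theorem, followed by the other theorems and corollaries of [11]. In Section 3 we work out a small example with a Jordan block.

## 1 Definitions and preliminaries

Let $A$ be a nonsingular $n\times n$ matrix, and let $r_0=b-Ax_0\ne0$. All arithmetic is exact. We write $K^j=\operatorname{span}\{r_0,Ar_0,\dots,A^{j-1}r_0\}$, and $\Pi_j^1$ for the set of polynomials $q$ of degree at most $j$ with $q(0)=1$. The residuals available at step $j$ form the affine space

$$\mathcal R_j=r_0+AK^j=\{q(A)r_0:\ q\in\Pi_j^1\}\subset K^{j+1}.$$

The GMRES residual $r_j^G$ is the shortest vector in $\mathcal R_j$ [7]. If $q\in\Pi^1_\ell$, then $q(A)$ maps $\mathcal R_k$ into $\mathcal R_{k+\ell}$. Hence

$$\|r_{k+\ell}^G\|_2\le\|q(A)w\|_2\qquad\text{for all } w\in\mathcal R_k,\ q\in\Pi_\ell^1. \tag{1}$$

We use complex scalars, since eigenvalues and Ritz values may be complex. For real $A$ and $r_0$ this does not change $r_j^G$, because the real part of a vector in $\mathcal R_j$ lies in $\mathcal R_j$ and is not longer.

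Let the columns $v_1,\dots,v_k$ of $V_k$ be the orthonormal Arnoldi basis of $K^k$, and let $H_k=V_k^*AV_k$. *Throughout, $k$ is such that $H_k$ is defined, i.e., $\dim K^k=k$, and nonsingular.* Then $\mathcal R_k$ contains exactly one vector orthogonal to $K^k$, namely the FOM residual $r_k^F=r_0-AV_kH_k^{-1}V_k^*r_0$.

**Definition 1** *The Ritz values $\theta_1,\dots,\theta_k$ are the eigenvalues of $H_k$, counted with algebraic multiplicity and numbered in any order.*

The Ritz values are nonzero, since $H_k$ is nonsingular. We shall use the standard fact that a complex square matrix is similar to an upper triangular one, with its eigenvalues in any prescribed order on the diagonal.

**Lemma 1** *Let $u_0=r_k^F$. There are vectors $u_1,\dots,u_k\in K^k$ such that*

$$(I-A/\theta_j)\,u_j=u_{j-1},\qquad j=1,\dots,k. \tag{2}$$

**Proof:** If $u_0=0$, take all $u_j=0$. Otherwise $u_0$ spans the orthogonal complement of $K^k$ in $K^{k+1}$. This has two consequences.

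- For every $y$, the vector $AV_ky-V_kH_ky=(I-V_kV_k^*)AV_ky$ is a multiple of $u_0$.
- The vectors $r_0,\dots,A^kr_0$ are independent. So $I-A/\theta_j$, which raises the highest power of $A$ by one, is injective on $K^k$.

Let $y_1,\dots,y_k$ be a basis in which $H_k$ is upper triangular with diagonal $\theta_1,\dots,\theta_k$. Put $Z_j=\operatorname{span}\{V_ky_1,\dots,V_ky_j\}$ and $Z_0=\{0\}$. The matrix $I-H_k/\theta_j$ maps $y_1,\dots,y_j$ into the span of $y_1,\dots,y_{j-1}$, so the first consequence gives

$$(I-A/\theta_j)Z_j\subset Z_{j-1}+\operatorname{span}\{u_0\}. \tag{3}$$

By the second, the left-hand side has dimension $j$. The right-hand side has dimension at most $j$, so the two are equal. We can therefore solve (2) successively for $u_1\in Z_1,\ u_2\in Z_2,\dots,u_k\in Z_k$. □

The main theorem needs no further preparation. The next lemma serves only to put its consequences in the form used in [11]. It is due to Brown ([1]: Theorem 5.1), and we include a proof.

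Let $\bar H_k$ be $H_k$ with the row $(0,\dots,0,h_{k+1,k})$ appended, so that $AV_k=V_{k+1}\bar H_k$. Let $Q_k$ be the product of the $k$ Givens rotations for which $Q_k\bar H_k$ is upper triangular with zero last row. Only the last rotation involves coordinate $k+1$, so its cosine $c_k$ has the same modulus as the last diagonal entry of $Q_k$.

**Lemma 2** *We have $c_k\neq0$ and $\|r_k^G\|_2=|c_k|\,\|r_k^F\|_2$.*

**Proof:** If $c_k$ were zero, the first $k$ entries of the last row of $Q_k$ would form a nonzero left null vector of $H_k$, which is impossible.

If $r_k^F=0$, both sides of the identity vanish. Otherwise $r_k^F$ is a multiple of $v_{k+1}$, and $g=V_{k+1}Q_k^*e_{k+1}$ is a unit normal to the hyperplane $AK^k$ of $K^{k+1}$. The shortest vector in $\mathcal R_k=r_k^F+AK^k$ thus has length $|g^*r_k^F|=|c_k|\,\|r_k^F\|_2$. □

## 2 The convergence of GMRES and FOM

Let $\Lambda$ be the set of eigenvalues of $A$ that we wish to remove, and let $\Lambda^c$ be the set of the remaining ones. Then $\mathbb C^n=N\oplus U$, where $N$ and $U$ are the sums of the generalized eigenspaces for $\Lambda$ and $\Lambda^c$, respectively. The projector $P$ onto $U$ along $N$ commutes with $A$.

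**Definition 2** *Let $\mu_1,\dots,\mu_d$ list the elements of $\Lambda$, each as many times as the size of its largest Jordan block. Assume that $d\le k$ and that none of $\theta_1,\dots,\theta_d$ lies in $\Lambda^c$. With*

$$\varphi(t)=\prod_{i=1}^d(1-t/\mu_i),\qquad \psi(t)=\prod_{i=1}^d(1-t/\theta_i),$$

*we define $M$ as the matrix that is zero on $N$ and acts as $\varphi(A|_U)\,\psi(A|_U)^{-1}$ on $U$.*

Since $\varphi(A)$ vanishes on $N$, the identities

$$M\psi(A)=\varphi(A),\qquad MP=M \tag{4}$$

hold on $N$ as well as on $U$. Note that the selected Ritz values may coincide with each other or with elements of $\Lambda$.

**Definition 3** *The comparison processes are GMRES and FOM for the matrix $A$ with starting residual $r_0'=Pr_k^F$. Their residuals at step $\ell$ are written $r_\ell^{G'}$ and $r_\ell^{F'}$, and their other quantities also carry a prime.*

**Theorem 1** *Let $H_k$ be nonsingular, let $d\le k$, and let $\theta_1,\dots,\theta_d\notin\Lambda^c$. Then for every $\ell>0$*

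$$\|r_{k+\ell}^G\|_2\le\|Mq(A)r_k^F\|_2\qquad\text{for all } q\in\Pi_\ell^1, \tag{5}$$

*and in particular*

$$\|r_{k+\ell}^G\|_2\le\|Mr_\ell^{G'}\|_2\le\|M\|_2\,\|r_\ell^{G'}\|_2. \tag{6}$$

**Proof:** Take the vectors of Lemma 1. We have $u_0\in\mathcal R_k$ and $u_j-u_{j-1}=Au_j/\theta_j\in AK^k$, so every $u_j$ lies in $\mathcal R_k$. For $\mu\neq0$ and $j\ge1$ the same relation gives

$$(I-A/\mu)\,u_j=(1-\theta_j/\mu)\,u_j+(\theta_j/\mu)\,u_{j-1},$$

an affine combination of $u_j$ and $u_{j-1}$. Applying the $d$ factors of $\varphi(A)$ to $u_d$ in turn, we find that $\varphi(A)u_d$ is an affine combination of $u_d,\dots,u_0$. Hence $\varphi(A)u_d\in\mathcal R_k$.

By (2) we have $r_k^F=\psi(A)u_d$, and so by (4)

$$Mq(A)r_k^F=M\psi(A)\,q(A)u_d=q(A)\,\varphi(A)u_d .$$

Thus (5) is the case $w=\varphi(A)u_d$ of (1). For (6), choose $q$ such that $r_\ell^{G'}=q(A)Pr_k^F$. Then $Mq(A)r_k^F=MPq(A)r_k^F=Mr_\ell^{G'}$. □

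To recognize the theorem of [11], let $X^{-1}AX=\operatorname{diag}(J_1,\dots,J_m)$ be the Jordan form and take $\Lambda=\{\lambda_1\}$. Then $d$ is the size $n_1$ of the largest block with eigenvalue $\lambda_1$. The matrix $X^{-1}MX$ is block diagonal. Its blocks for $\lambda_1$ are zero, and the others are

$$\varphi(J_j)\psi(J_j)^{-1}=\prod_{i=1}^{n_1}\frac{\theta_i}{\lambda_1}(\theta_iI-J_j)^{-1}(\lambda_1I-J_j).$$

This is the matrix $D^{(1)}$ of ([11]: Definition 3), and our condition $\theta_i\notin\Lambda^c$ says only that the inverses in it exist. The comparison process of ([11]: Definition 4) starts from $p(A)Pr_0$, where $p(A)r_0=r_k^F$, and this vector equals $Pr_k^F$. So (6) becomes

$$\|r_{k+\ell}^G\|_2\le\|XD^{(1)}X^{-1}\|_2\,\|r_\ell^{G'}\|_2 ,$$

which is ([11]: Theorem 1).

Applying Lemma 2 to both ends of (6) gives the result for FOM (compare [11]: Corollary 1).

**Corollary 1** *If, in addition to the assumptions of Theorem 1, $H_{k+\ell}$ and $H_\ell'$ are defined and nonsingular, then*

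$$\|r_{k+\ell}^F\|_2\le\|M\|_2\,\frac{|c_\ell'|}{|c_{k+\ell}|}\,\|r_\ell^{F'}\|_2 .$$

Since $r_\ell^{G'}\in U$, the factor $\|M\|_2$ in (6) may be replaced by $\|M|_U\|_2$. For a single eigenvalue this can also be read off from ([11]: relation (10)). If $U\ne\{0\}$ and $\theta_i\to\mu_i$ for $i=1,\dots,d$, then $\|M|_U\|_2$ tends to $1$, whereas $\|M\|_2$ tends to $\|P\|_2$, which may be large. As in [11], nothing is asserted about whether or when the Ritz values come close to the eigenvalues.

The bounds for diagonalizable matrices ([11]: Theorems 2 and 3) also follow from (5), with no new construction.

**Theorem 2** *Let the assumptions of Theorem 1 hold, let $X^{-1}AX$ be diagonal, and let $\Lambda^c$ be nonempty. Put $\kappa_2(X)=\|X\|_2\|X^{-1}\|_2$ and*

$$F=\max_{\lambda\in\Lambda^c}\prod_{i=1}^d\frac{|\theta_i|}{|\mu_i|}\frac{|\lambda-\mu_i|}{|\lambda-\theta_i|},\qquad \varepsilon^{(\ell)}=\min_{q\in\Pi_\ell^1}\max_{\lambda\in\Lambda^c}|q(\lambda)| .$$

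*Then*

$$\|r_{k+\ell}^G\|_2\le F\,\kappa_2(X)\,\varepsilon^{(\ell)}\,\|r_k^F\|_2=\frac{F}{|c_k|}\,\kappa_2(X)\,\varepsilon^{(\ell)}\,\|r_k^G\|_2 .$$

**Proof:** The matrix $X^{-1}Mq(A)X$ is diagonal, with entries $0$ for $\lambda\in\Lambda$ and $q(\lambda)\varphi(\lambda)/\psi(\lambda)$ for $\lambda\in\Lambda^c$. Hence $\|Mq(A)\|_2\le F\kappa_2(X)\max_{\lambda\in\Lambda^c}|q(\lambda)|$. Insert this in (5) and minimize over $q$. The equality is Lemma 2. □

With Lemma 2 at step $k+\ell$ we obtain ([11]: Corollary 2).

**Corollary 2** *If, in addition to the assumptions of Theorem 2, $H_{k+\ell}$ is defined and nonsingular, then*

$$\|r_{k+\ell}^F\|_2\le\frac{F}{|c_{k+\ell}|}\,\kappa_2(X)\,\varepsilon^{(\ell)}\,\|r_k^F\|_2 .$$

## 3 A numerical example

The following example can be checked by hand. Both $A$ and $H_k$ are defective, and the matrices $I-A/\theta_j$ in (2) are singular. For $\alpha>0$ let

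$$A=\begin{pmatrix}1&0&0&0\\ \alpha&1&0&0\\ 0&\alpha&1&-2\\ 0&0&1&4\end{pmatrix},\qquad r_0=e_1,\qquad k=2 .$$

The eigenvalue $1$ has a Jordan block of size $2$. The other eigenvalues are $2$ and $3$, with invariant subspace $U=\operatorname{span}\{e_3,e_4\}$. We take $\Lambda=\{1\}$, so that $d=2$. The matrix $H_2$ is the leading $2\times2$ block of $A$. Hence $\theta_1=\theta_2=1$, and $M$ is the identity on $U$. The chain of Lemma 1 is

$$u_0=r_2^F=\alpha^2e_3,\qquad u_1=-\alpha e_2,\qquad u_2=e_1 .$$

The comparison process starts from $\alpha^2e_3$, and $Ae_3=e_3+e_4$. For the original process, the vector $(\alpha^2,-\alpha,1,-1)^T$ is normal to $AK^3$. It follows that

$$\|r_3^G\|_2=\frac{\alpha^2}{\sqrt{2+\alpha^2+\alpha^4}},\qquad \|Mr_1^{G'}\|_2=\|r_1^{G'}\|_2=\frac{\alpha^2}{\sqrt2}.$$

The ratio of these numbers tends to $1$ as $\alpha\to0$. So the first inequality in (6) cannot be improved by a universal factor smaller than $1$.

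## 4 Conclusions

Under its original assumptions, the theorem of Van der Vorst and Vuik follows from two observations: the inclusion (3) is an equality, and an affine combination of residuals is a residual. The same argument removes any set of eigenvalues, defective or not, provided that $d\le k$ and that the selected Ritz values avoid the remaining eigenvalues.

The proof in [11] is itself short once the factorization of the FOM polynomial is granted, so the simplification lies in the tools more than in the number of lines. We have not used that factorization, the characteristic polynomial of $H_k$, the Cayley–Hamilton theorem or a calculation with Jordan blocks. The three theorems of [11], which are proved separately there, all follow from the single inequality (5).

## References

[1] P. N. Brown, *A theoretical comparison of the Arnoldi and GMRES algorithms*, SIAM J. Sci. Statist. Comput., **12**, 1991, 58–78.

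[2] Z.-H. Cao, *A note on the convergence behavior of GMRES*, Appl. Numer. Math., **25**, 1997, 13–20.

[3] V. Dolean, P. Marchand, A. Modave and T. Raynaud, *Convergence analysis of GMRES applied to Helmholtz problems near resonances*, arXiv:2505.16345, 2025.

[4] R. B. Morgan, *On restarting the Arnoldi method for large nonsymmetric eigenvalue problems*, Math. Comp., **65**, 1996, 1213–1230.

[5] R. B. Morgan, *Implicitly restarted GMRES and Arnoldi methods for nonsymmetric systems of equations*, SIAM J. Matrix Anal. Appl., **21**, 2000, 1112–1135.

[6] Y. Saad, *Projection methods for solving large sparse eigenvalue problems*, in: B. Kågström and A. Ruhe (eds.), *Matrix Pencils*, Lecture Notes in Mathematics, **973**, Springer, Berlin, 1983.

[7] Y. Saad and M. H. Schultz, *GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., **7**, 1986, 856–869.

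[8] V. Simoncini and D. B. Szyld, *On the occurrence of superlinear convergence of exact and inexact Krylov subspace methods*, SIAM Review, **47**, 2005, 247–272.

[9] G. W. Stewart, *A Krylov–Schur algorithm for large eigenproblems*, SIAM J. Matrix Anal. Appl., **23**, 2001, 601–614.

[10] A. Van der Sluis and H. A. Van der Vorst, *The rate of convergence of conjugate gradients*, Numer. Math., **48**, 1986, 543–560.

[11] H. A. Van der Vorst and C. Vuik, *The superlinear convergence behaviour of GMRES*, J. Comput. Appl. Math., **48**, 1993, 327–341. Statement numbers refer to the version in Report 90-77, Delft University of Technology.
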